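\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\fn}[1]{\|#1\|_F}
\newcommand{\kone}[1]{\|#1\|_{\ell,1}}
\newcommand{\ktwo}[1]{\|#1\|_{\ell,2}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}

\title{The Price of Missing Attributes for Subspaces of Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to absolute constants and for every $k$, the sample complexity of learning a $k$-dimensional subspace of $\reals^d$ when each attribute is observed with probability $r/d$. For $k\le d/2$, the price of partial information is known to be $(d/r)^2$. We show that this law fails for larger subspaces. When learning a hyperplane, losing $\sqrt{d\log d}$ attributes per example costs only a constant factor, while losing one percent of them costs a factor of order $d/\log d$. We prove the lower bound and give an efficient algorithm that attains it. We also find the optimal rate for learners that record missing attributes as zeros, which can be polynomially worse.
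\end{abstract}

\section{Introduction}
Data often satisfy a few approximate linear relations. Sensor readings may obey a conservation law, for example, and total least squares \citep{golub} fits a single relation to noisy measurements. Finding $\ell$ such relations amounts to learning a subspace of dimension $d-\ell$. This paper asks how much harder the task becomes when attributes are missing.

We work in the passive model of \citet{gonen}. Instances $x$ are drawn independently from an unknown distribution on the unit ball of $\reals^d$. Each attribute is revealed with probability $p=r/d$, independently of everything else. The learner knows $p$ and returns a rank-$k$ orthogonal projection $\Pi$, whose loss is $\E\|x-\Pi x\|^2$. The \emph{sample complexity} is the least number of instances with which some learner has expected excess loss at most $\epsilon$ on every distribution. The \emph{price of partial information} is its ratio to the sample complexity at $r=d$.

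The model can be read in two ways. We write $m_p(d,k,r,\epsilon)$ for the sample complexity when the learner knows which attributes are missing. We write $m_z(d,k,r,\epsilon)$ for the \emph{zero-filled} setting, where the learner receives only the vector $\hat x$ obtained by replacing the missing attributes with zeros.

Gonen et al.\ introduced the Partially Observed PCA algorithm (POPCA), which uses only $\hat x$. They showed that it needs at most $\lceil (d/r)^2k/\epsilon^2\rceil$ instances, and proved a matching lower bound for $k\le d/2$. In that range POPCA is optimal and the price is quadratic. Their lower bound does not cover $k>d/2$.

\subsection{Our Contribution}
We settle both settings for all $k$. Throughout the paper,
\[
\ell=d-k,\qquad q=1-p,\qquad \Lambda=\log(ed/\ell).
\]

\begin{theorem}\label{thm:main}
Let $1\le k<d$, $2\le r\le d$ and $0<\epsilon\le \ell/(200d)$. Then, with absolute implied constants,
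\begin{align}
m_p(d,k,r,\epsilon)&=\Theta\left(\frac{\min\{k,\ell\}}{\epsilon^2}\left(\frac{q^2}{p^2}+\frac{\ell\Lambda}{d}\right)\right),\label{eq:mp}\\
m_z(d,k,r,\epsilon)&=\Theta\left(\frac{\min\{k,\ell\}}{\epsilon^2}\left(\frac{q}{p^2}+\frac{\ell\Lambda}{d}\right)\right).\label{eq:mz}
\end{align}
Both rates are attained by polynomial-time algorithms.
\end{theorem}

A uniformly random subspace has expected loss at most $\ell/d$. The theorem therefore covers the whole nontrivial range of $\epsilon$, up to a constant. It has three consequences.

First, the price of partial information is not quadratic in general. By \eqref{eq:mp}, it is
\[
\Theta\left(1+\Big(\frac{d-r}{r}\Big)^2\frac{d}{\ell\Lambda}\right).
\]
For a hyperplane ($\ell=1$), the price is of order $d/\log d$ at $r=0.99d$, and of order $d^3/\log d$ at $r=2$.

Second, the price for a hyperplane is bounded if and only if the expected number $d-r$ of missing attributes is $O(\sqrt{d\log d})$.

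Third, POPCA is optimal for every $k$ when $r\le d/2$, but not when few attributes are missing. For $\ell=1$ and $d-r\approx\sqrt{d\log d}$, every zero-filled learner needs $\Omega(\sqrt{d/\log d})$ times the optimal number of instances.

The following picture explains the two powers of $q$. Suppose that $x_1=x_2$ always. Zero filling breaks this relation by a constant amount with probability about $q$, which creates noise of variance $q$. A learner that knows what is missing can discard the damaged instances. To prevent this, the relation must involve about $1/q$ attributes. Their coefficients and their values are then typically of size $\sqrt q$, so a missing attribute creates noise of variance only $q^2$. This is still much more than the variance in the optimal direction, which is at most $1/d$, once $q\gg d^{-1/2}$.

Our lower bound (Section~\ref{sec:lower}) uses such a relation to hide many weak correlations. Our algorithm, Debiased Imputation with Spectral Elimination (DISE, Section~\ref{sec:alg}), reduces the noise to $q^2$ without knowing the relations in advance.

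\subsection{Related Work}
The closest work is \citet{gonen}, whose Corollary~3 and Theorem~4 give the case $k\le d/2$ of Theorem~\ref{thm:main}. The full-information term $\ell^2\Lambda/(d\epsilon^2)$ is also familiar. As an upper bound at $r=d$, it follows by online-to-batch conversion from \citet{warmuth}, and \citet{nie} proved that the corresponding regret bound is optimal. Our contribution is the dependence on the missing attributes when $k>d/2$.

Covariance estimation and PCA with missing entries have since been studied by \citet{lounici}, \citet{pavez}, \citet{cai} and \citet{zhu}, among others. These papers control the error of the whole covariance matrix, or recover a leading eigenspace under assumptions such as an eigengap or incoherence. The method of Zhu et al.\ also refines an initial estimate by repeated imputation. We assume only that the instances are bounded. For compressive measurements, a quadratic price appears in \citet{azizyan} and \citet{saad}.

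The idea that missing regressors act as noise is present in work on regression with missing covariates \citep{loh,wang}. Our lower bound combines it with Assouad's method \citep[see][]{tsybakov}. Correcting an imputed statistic with inverse probability weights is in the spirit of \citet{robins}. The phases of DISE resemble successive elimination \citep{evendar} and the recursive preconditioning of \citet{kamath}.

\section{The Passive Setting}
We describe the algorithm, analyze it, prove that it is optimal, and then discuss its implementation. The notation $\lesssim$ hides absolute constants.

For $k\le d/2$, both \eqref{eq:mp} and \eqref{eq:mz} reduce to the known rate $\Theta(k/(p^2\epsilon^2))$; see also the end of Appendix~\ref{app:log}. \emph{From now on we assume that $\ell\le d/2$.}

Let $C=\E[xx^\top]$ and $\ip{X,Y}=\tr(X^\top Y)$. The loss of $\Pi$ is $\ip{Q,C}$, where $Q=I-\Pi$ has rank $\ell$. We regard $Q$ as the output. The optimal loss $\opt(C)$ is the sum of the $\ell$ smallest eigenvalues of $C$.

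POPCA forms from each observation the matrix $\tilde X$ with off-diagonal entries $\hat x_i\hat x_j/p^2$ and diagonal entries $\hat x_i^2/p$. An entrywise calculation gives
\begin{equation}\label{eq:popca}
\E[\tilde X\mid x]=xx^\top,\qquad \E\fn{\tilde X}^2\le p^{-2},\qquad \E\fn{\tilde X-xx^\top}^2\le p^{-2}-1\le 2q/p^2.
\end{equation}
It then minimizes $\ip{Q,\tilde C}$, where $\tilde C$ is the average of $m$ such matrices. Its output satisfies $\E\ip{Q,\tilde C}\le\opt(C)$ and $\fn Q=\sqrt\ell$. Its expected excess loss is thus at most $\sqrt\ell\,\E\fn{\tilde C-C}\le\sqrt{\ell/(p^2m)}$. This proves both upper bounds of Theorem~\ref{thm:main} for $p\le1/2$. A new algorithm is needed only for $p\ge1/2$.

\subsection{Debiased Imputation with Spectral Elimination (DISE)}\label{sec:alg}
DISE maintains a subspace of candidate directions, given by a matrix $U$ with orthonormal columns. In each phase it estimates $A=U^\top CU$ and removes the directions of large estimated variance.

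\subsubsection{Estimation on a subspace}
Fix $U$ and a parameter $\delta\in(0,1/6]$. Let $D$ be the diagonal $0/1$ matrix that marks the missing attributes. Thus $\hat x=(I-D)x$ and $\E D=qI$. Define
\[
H=\Big(I+\frac{\delta}{q}\,U^\top DU\Big)^{-1},
\]
with $H=I$ if $q=0$. The vector $HU^\top\hat x$ equals $U^\top x'$, where $x'$ is the completion of the observed attributes that minimizes $\|U^\top x'\|^2+(q/\delta)\|x'\|^2$.

This imputation is biased. To correct it we use the following linear maps on symmetric matrices:
\[
\cH(Y)=\E_D[HYH],\qquad
\cK_D(X)=HU^\top\big(X-(I-D)X(I-D)\big)UH,\qquad
\cK=\E_D\,\cK_D.
\]
They do not depend on the distribution of $x$, and we show below that $\cH$ is invertible. Given $n$ observations and their POPCA estimate $\tilde C$, we set
\begin{equation}\label{eq:est}
\hat A=\cH^{-1}\left(\frac1n\sum_{t=1}^n H_tU^\top\hat x_t\hat x_t^\top UH_t+\cK(\tilde C)\right).
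\end{equation}

\subsubsection{Eliminating directions}
Imputation mixes the directions in the range of $U$. The estimate is therefore accurate only if all of them have small variance, and we reach this situation gradually.

Let $\theta=2/d$. For a symmetric matrix $A$, define
\[
g(A)=\max\{\ip{W,\theta I-A}:\ 0\preceq W\preceq I,\ \tr W\le\ell\}.
\]
A maximizer is the projection $Q_A$ onto the eigenvectors with eigenvalue at most $\theta$, keeping only the lowest $\ell$ if there are more. The $\ell$ smallest eigenvalues of $C$ are at most $1/(k+1)\le\theta$. Hence
\begin{equation}\label{eq:opt}
\opt(C)=\theta\ell-g(C).
\end{equation}

\begin{algorithm}[ht]
\caption{DISE}
\begin{algorithmic}
\STATE \textbf{Input:} $d,\ell,p$ and an integer $m$
\STATE $U=I_d$, \ $J=\lceil\log_2(d/\ell)\rceil$
\FOR{$\rho=2^J,2^{J-1},\dots,2,1$}
\STATE compute $\hat A$ by \eqref{eq:est} from $\lceil m\rho^{-1/8}\rceil$ fresh observations, with $\delta=\rho^{-1/2}/6$
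\IF{$\rho\ge2$}
\STATE let the columns of $O$ be the orthonormal eigenvectors of $\hat A$ with eigenvalue at most $\rho\theta$
\STATE replace $U$ by $UO$ (which may have no columns)
\ENDIF
\ENDFOR
\STATE extend the range of $UQ_{\hat A}U^\top$ to dimension $\ell$ by a uniformly random subspace orthogonal to it
\STATE return the projection $\hat Q$ onto the resulting subspace
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of DISE}
For a matrix $X$ with singular values $s_1\ge s_2\ge\cdots$, padded with zeros if necessary, let
\[
\kone X=\sum_{i\le\ell}s_i,\qquad \ktwo X=\Big(\sum_{i\le\ell}s_i^2\Big)^{1/2}.
\]
Both are unitarily invariant norms, and $\kone X/\sqrt\ell\le\ktwo X\le\fn X$. If $Y$ has rank at most $\ell$, then $|\ip{X,Y}|\le\ktwo X\fn Y$. If $Q$ is a projection of rank at most $\ell$, then $\fn{XQ}\le\ktwo X$. We need two further facts, which are proved in Appendix~\ref{app:matrix}.

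\begin{lemma}\label{lem:matrix}
\begin{enumerate}
\item[(a)] Let $G$ be a random symmetric matrix with $\E G^2\preceq\beta I$. Then $\|\E[GYG]\|\le\beta\|Y\|$ for every symmetric $Y$ and every unitarily invariant norm.
\item[(b)] Let $z_1,\dots,z_n$ be i.i.d.\ vectors of norm at most $1$ in dimension at most $d$, and let $\Sigma=\E[z_1z_1^\top]$. Then
\[
\E\Big\|\frac1n\sum_tz_tz_t^\top-\Sigma\Big\|_{\ell,2}^2\lesssim\frac{\Lambda\kone\Sigma}{n}+\frac{\ell\Lambda^2}{n^2}.
\]
\end{enumerate}
\end{lemma}

The next lemma is the source of the factor $q^2$.

\begin{lemma}\label{lem:est}
Let $p\ge1/2$. Fix $U$, $\delta$ and a projection $Q$ of rank at most $\ell$. Put $A=U^\top CU$ and $a=\kone A$. With $\kappa=q^2$, the error $Z=\hat A-A$ of \eqref{eq:est} satisfies
\begin{align}
\E\ktwo Z^2&\lesssim\frac{\Lambda a+\kappa/\delta}{n}+\frac{\ell\Lambda^2}{n^2},\label{eq:z1}\\
\E\fn{ZQ}^2&\lesssim\frac{\ip{Q,A}+\delta a+\kappa/\delta}{n}+\delta^2\,\E\ktwo Z^2.\label{eq:z2}
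\end{align}
\end{lemma}
\begin{proof}
We first bound the two linear maps. We may take $q>0$ for this step, since otherwise $H=I$ and $\cK_D=0$.

Let $M=U^\top DU$ and $G=I-H$. Then $0\preceq G\preceq I$ and $G\preceq(\delta/q)M$. Since $\E M=qI$, we get $\E G^2\preceq\E G\preceq\delta I$. Moreover,
\[
Y-\cH(Y)=(\E G)Y+Y(\E G)-\E[GYG].
\]
By Lemma~\ref{lem:matrix}(a), the map $\id-\cH$ has norm at most $3\delta\le1/2$ with respect to every unitarily invariant norm. So $\cH^{-1}$ exists and has norm at most $2$.

Next let $B=HU^\top D$. The eigenvalues of $BB^\top=HMH$ have the form $t/(1+\delta t/q)^2$ with $t\ge0$, so they are at most $q/(4\delta)$. Since $B=BD$, this gives
\[
B^\top B\preceq\frac{q}{4\delta}D\qquad\text{and hence}\qquad\E[B^\top B]\preceq\frac{q^2}{4\delta}I.
\]
We have $\cK_D(X)=BXUH+HU^\top(I-D)XB^\top$, so $\fn{\cK_D(X)}\le2\fn{BX}$. For every fixed symmetric $X$, it follows that
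\begin{equation}\label{eq:K}
\fn{\cK(X)}^2\le\E_D\fn{\cK_D(X)}^2\le\frac{q^2}{\delta}\fn X^2.
\end{equation}

Now put $z_t=H_tU^\top x_t$. Then $\|z_t\|\le1$ and $\E[z_tz_t^\top]=\cH(A)$. The $t$-th summand in \eqref{eq:est} equals $z_tz_t^\top-\cK_{D_t}(x_tx_t^\top)$. Therefore $\cH(Z)=F_1+F_2$, where
\[
F_1=\frac1n\sum_tz_tz_t^\top-\cH(A),\qquad
F_2=\frac1n\sum_t\big(\cK(\tilde X_t)-\cK_{D_t}(x_tx_t^\top)\big).
\]
The summands of $F_2$ are independent and have mean zero. By \eqref{eq:popca} and \eqref{eq:K}, $\E\fn{F_2}^2\le10q^2/(\delta n)$. Lemma~\ref{lem:matrix}(a), applied to $H$, gives $\kone{\cH(A)}\le a$. Since $\ktwo Z\le2\ktwo{F_1}+2\fn{F_2}$, Lemma~\ref{lem:matrix}(b) proves \eqref{eq:z1}.

For \eqref{eq:z2}, write $Z=F_1+F_2+(\id-\cH)(Z)$. This gives
\[
\fn{ZQ}\le\fn{F_1Q}+\fn{F_2}+3\delta\ktwo Z.
\]
Using $z_1=U^\top x_1-G_1U^\top x_1$ and Lemma~\ref{lem:matrix}(a), we bound the first term by
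\[
n\,\E\fn{F_1Q}^2\le\E\|Qz_1\|^2\le2\ip{Q,A}+2\ip{Q,\E[GAG]}\le2\ip{Q,A}+2\delta a.\qedhere
\]
\end{proof}

We next show that an elimination step reduces the variance, at a cost that is of second order in the estimation error. No eigengap is required.

\begin{lemma}\label{lem:elim}
Let $A\succeq0$, let $\hat A=A+Z$ be symmetric, and let $\tau\ge2\theta$. Let the columns of $O$ be the orthonormal eigenvectors of $\hat A$ with eigenvalue at most $\tau$, and put $A'=O^\top AO$. Then
\[
\kone{A'}\le\ell\tau+\sqrt\ell\,\ktwo Z,\qquad g(A)-g(A')\le\frac4\tau\ktwo Z\fn{ZQ_A}.
\]
\end{lemma}
\begin{proof}
The first bound follows from $0\preceq A'\preceq\tau I-O^\top ZO$.

For the second, write $Q=Q_A$ and $R=I-OO^\top$. Let $u$ be one of the orthonormal eigenvectors that define $Q$, let $\lambda\in[0,\theta]$ be its eigenvalue, and put $w=Ru$. Since $R$ commutes with $\hat A$, we have $(\hat A-\lambda I)w=RZu$. On the range of $R$, the eigenvalues of $\hat A-\lambda I$ are at least $\tau/2$. Hence $\|w\|\le2\|Zu\|/\tau$, and summing the squares over $u$ gives
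\begin{equation}\label{eq:RQ}
\fn{RQ}\le2\fn{ZQ}/\tau.
\end{equation}
Because $(A-\lambda I)u=0$,
\[
(u-w)^\top(A-\lambda I)(u-w)=w^\top(A-\lambda I)w=w^\top Z(u-w).
\]
Consequently,
\[
(u-w)^\top(\theta I-A)(u-w)=(\theta-\lambda)(1-\|w\|^2)-w^\top Z(u-w).
\]
Sum this identity over $u$. The left side becomes $\ip{W,\theta I-A'}$ for the feasible matrix $W=O^\top QO$. Thus
\[
g(A)-g(A')\le\theta\fn{RQ}^2+\ip{Z,RQ(I-R)}\le\big(\theta\fn{RQ}+\ktwo Z\big)\fn{RQ}.
\]
By \eqref{eq:RQ}, $\theta\fn{RQ}\le\fn{ZQ}\le\ktwo Z$. A second use of \eqref{eq:RQ} completes the proof.
\end{proof}

Together, the two lemmas give the upper bound in \eqref{eq:mp}.

\begin{theorem}\label{thm:upper}
Let $p\ge1/2$, $\epsilon\le\ell/d$ and $V=q^2+\ell\Lambda/d$. For a sufficiently large absolute constant $c_1$, DISE with $m=\lceil c_1\ell V/\epsilon^2\rceil$ uses $O(m)$ instances and has expected excess loss at most $\epsilon$.
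\end{theorem}
\begin{proof}
We take $c_1\ge1$, so that $m\ge d\Lambda$. There are $O(\Lambda)$ phases, and before rounding their lengths form a geometric sequence. The total number of instances is therefore $O(m)$.

Let $A_\rho$ and $Z_\rho$ be the matrix $U^\top CU$ and its estimation error in phase $\rho$. We claim that
\begin{equation}\label{eq:inv}
\E\kone{A_\rho}\le3\rho\ell\theta.
\end{equation}
This holds in the first phase because $\tr C\le1$. Suppose that it holds for some $\rho$. Apply Lemma~\ref{lem:est} conditionally on the earlier phases, with $Q=Q_{A_\rho}$ and $n\ge m\rho^{-1/8}$. The quantities in that lemma satisfy
\[
\Lambda\,\E a\lesssim\rho V,\qquad \ell\Lambda^2/n\le\rho V,\qquad \ip{Q,A_\rho}\le2V,\qquad \delta\,\E a+\kappa/\delta\lesssim\sqrt\rho\,V,\qquad\delta^2\le1/\rho.
\]
Hence there is an absolute constant $c_2$, independent of $c_1$, such that $\eta=c_2/c_1$ satisfies
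\begin{equation}\label{eq:phase}
\E\ktwo{Z_\rho}^2\le\eta\rho^{9/8}\epsilon^2/\ell,\qquad
\E\fn{Z_\rho Q_{A_\rho}}^2\le\eta\rho^{5/8}\epsilon^2/\ell.
\end{equation}
Choose $c_1$ so that $\eta\le1/64$, and recall that $\epsilon\le\ell\theta/2$. For $\rho\ge2$, Lemma~\ref{lem:elim} gives
\[
\E\kone{A_{\rho/2}}\le\rho\ell\theta+\rho\epsilon\le3(\rho/2)\ell\theta.
\]
By induction, \eqref{eq:inv} and \eqref{eq:phase} hold in every phase.

Lemma~\ref{lem:elim} and the Cauchy--Schwarz inequality also give
\[
\E[g(A_\rho)-g(A_{\rho/2})]\le\frac{4}{\rho\theta}\cdot\frac{\eta\rho^{7/8}\epsilon^2}{\ell}\le2\eta\epsilon\rho^{-1/8}.
\]
Summing over $\rho=2,4,\dots,2^J$ yields $\E g(A_1)\ge g(C)-23\eta\epsilon$.

In the last phase, the optimality of $Q_{\hat A}$ for $\hat A$ implies
\[
\ip{Q_{\hat A},\theta I-A_1}\ge g(A_1)-2\sqrt\ell\,\ktwo{Z_1}.
\]
If $Q_{\hat A}$ has rank $j$, the random extension adds expected loss at most $(\ell-j)/(d-j)\le\theta(\ell-j)$. By \eqref{eq:opt},
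\[
\E\ip{\hat Q,C}\le\theta\ell-\E\ip{Q_{\hat A},\theta I-A_1}\le\opt(C)+(23\eta+2\sqrt\eta)\epsilon\le\opt(C)+\epsilon.\qedhere
\]
\end{proof}

\subsection{Optimality of DISE}\label{sec:lower}
The lower bound in \eqref{eq:mp} has two parts, both valid for every $p\in(0,1]$. The first is the main one.

\begin{theorem}\label{thm:lower}
If $d\ge3\ell$ and $\epsilon\le\ell/(200d)$, then $m_p(d,k,r,\epsilon)\gtrsim\ell q^2/(p^2\epsilon^2)$.
\end{theorem}

\begin{theorem}\label{thm:log}
If $d\ge2\ell$ and $\epsilon\le\ell/(200d)$, then $m_p(d,k,r,\epsilon)\gtrsim\ell^2\Lambda/(dp^2\epsilon^2)$.
\end{theorem}

For $2\ell\le d<3\ell$, the second bound is already of order $\ell/(p^2\epsilon^2)$. The two theorems therefore complete the proof of \eqref{eq:mp}. Theorem~\ref{thm:log} extends the coin construction of \citet{gonen} and is proved in Appendix~\ref{app:log}.

For Theorem~\ref{thm:lower} we use a standard form of Assouad's argument. The squared Hellinger distance between densities $f_1$ and $f_2$ is $\int(\sqrt{f_1}-\sqrt{f_2})^2$.

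\begin{lemma}\label{lem:assouad}
Let the distribution be indexed by a uniformly random sign vector $\sigma$. Suppose that flipping any one sign changes the law of one observation by at most $h$ in squared Hellinger distance. Then the posterior mean $\bar\sigma$ given $m$ observations satisfies $\E|\bar\sigma_j|\le\sqrt{mh}$ for every $j$.
\end{lemma}
\begin{proof}
The quantity $\E|\bar\sigma_j|$ is the total variation distance between the laws of the sample given $\sigma_j=1$ and given $\sigma_j=-1$. It is at most their Hellinger distance. The squared Hellinger distance is jointly convex, and is subadditive over products.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Assume $q>0$. Let $s=\lfloor(d/\ell-1)/2\rfloor\ge1$, so that $(2s+1)\ell\le d\le5s\ell$. Set
\[
\lambda=\frac1{32\ell s},\qquad\gamma=160s\epsilon\le\frac12,\qquad w_i=\frac{\sqrt q}{1+qi}\quad(1\le i\le s).
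\]
Comparison with an integral shows that $\|w\|\le1$.

Let $f(t)=\cos^2(\pi t/2)$ on $[-1,1]$. This is a density with mean zero and variance $\nu<1/3$. Its square root, extended by zero, is absolutely continuous and has $\|(\sqrt f)'\|_{L^2}=\pi/2$. A shift of $f$ by $t$ therefore changes it by at most $\pi^2t^2/4$ in squared Hellinger distance.

\medskip\noindent\emph{The distributions.}
Take $\ell$ disjoint blocks of $2s+1$ attributes, and let $\sigma\in\{-1,1\}^{\ell\times s}$ be uniform. With probability $1/2$, an instance is generated as follows.
\begin{enumerate}
\item Draw a block $b\in[\ell]$, an index $j\in[s]$ and a sign $\zeta$ uniformly, and draw $T_0,\dots,T_s$ from $f$, all independently.
\item Put $y_i=w_iT_i$ for $1\le i\le s$, and
\[
y_0=\sum_{i=1}^sw_iy_i+\frac{T_0+\gamma\sigma_{b,j}\zeta}{\sqrt s}.
\]
\item Place $\frac14(y_0,y_1,\dots,y_s,\zeta e_j)$ in block $b$, where $e_j\in\reals^s$, and put zeros elsewhere.
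\end{enumerate}
The squared norm of this instance is at most $(9+1+1)/16<1$.

In block $b$, define the vectors
\[
a_b=(1,0,0),\qquad v_b=\frac{(1,-w,0)}{\sqrt{1+\|w\|^2}},\qquad u_b(\sigma)=\frac{(0,0,\sigma_b)}{\sqrt s},
\]
where $\sigma_b$ is the $b$-th row of $\sigma$. The instances above contribute three matrices to $C$. The first is a matrix $\Gamma\succeq0$ that comes from the vectors $(\sum_iw_iy_i,y_1,\dots,y_s,0)$. It annihilates every $v_b$ and $u_b(\sigma)$. The second is diagonal, does not depend on $\sigma$, and has entries $t_i\in\{0,\lambda(\nu+\gamma^2),\lambda\}\subset[0,\lambda]$. The third is
\[
\Delta_\sigma=\lambda\gamma\sum_b\big(a_bu_b(\sigma)^\top+u_b(\sigma)a_b^\top\big).
\]
To complete the distribution, give probability $\lambda-t_i$ to the $i$-th coordinate vector of $\reals^d$, and give the remaining probability to the origin. This is possible because $d\lambda\le5/32$. We obtain
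\[
C_\sigma=\lambda I+\Gamma+\Delta_\sigma.
\]
The $\ell$ vectors $(v_b-u_b(\sigma))/\sqrt2$ are orthonormal, and $a_b^\top v_b\ge1/\sqrt2$. Projecting onto them shows that
\begin{equation}\label{eq:planted}
\opt(C_\sigma)\le\ell\lambda-\ell\lambda\gamma/\sqrt2.
\end{equation}

\medskip\noindent\emph{The information in one observation.}
Flip $\sigma_{b,j}$. By joint convexity, we may condition on any variables whose law is unchanged and then average the squared Hellinger distances. Condition first on the type of the instance, its block and index, and the missing set. The flip matters only if the pair $(b,j)$ was drawn, which has probability $1/(2\ell s)$. It has no effect if $y_0$ is missing. It also has no effect if the attribute carrying $\zeta$ is missing, because $\sigma_{b,j}\zeta$ is a uniform sign. Both attributes are observed with probability $p^2$.

In that case, let $i^*$ be the index of the first missing attribute among $y_1,\dots,y_s$, with $i^*=0$ if none is missing. Condition also on $\zeta$ and on every $T_i$ with $i\ne i^*$. All observed attributes other than $y_0$ are now fixed. The variable $y_0$ is a constant plus $\beta T_{i^*}$, where $\beta=w_{i^*}^2$ if $i^*\ge1$ and $\beta=s^{-1/2}$ otherwise. The flip shifts it by $2\gamma/\sqrt s$. The conditional squared distance is thus at most $\pi^2\gamma^2/(s\beta^2)$.

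A geometric variable with parameter $q$ is stochastically dominated by $1+\xi/q$, where $\xi$ is a standard exponential variable. Hence
\[
\E\beta^{-2}\le\frac{\E(2+\xi)^4}{q^2}+sp^s\le\frac{168}{q^2}+se^{-qs}\le\frac{169}{q^2}.
\]
Lemma~\ref{lem:assouad} therefore applies with
\[
h=\frac{p^2}{2\ell s}\cdot\frac{\pi^2\gamma^2}{s}\cdot\frac{169}{q^2}\lesssim\frac{p^2\epsilon^2}{\ell q^2}.
\]

\medskip\noindent\emph{The excess loss.}
Suppose that $m\le1/(16h)$. Then $\E\bar\sigma_{b,j}^2\le\E|\bar\sigma_{b,j}|\le1/4$, and so $\E\|u_b(\bar\sigma)\|\le1/2$. The matrix $\Delta_\sigma$ is linear in $\sigma$. In block $b$, the only eigenvalue of $\Delta_{\bar\sigma}$ that can be negative is $-\lambda\gamma\|u_b(\bar\sigma)\|$. The output $\hat Q$ of any learner thus satisfies
\[
\E\ip{\hat Q,C_\sigma}\ge\ell\lambda+\E\ip{\hat Q,\Delta_{\bar\sigma}}\ge\ell\lambda-\ell\lambda\gamma/2.
\]
By \eqref{eq:planted}, its expected excess loss, averaged over $\sigma$, exceeds $\ell\lambda\gamma/5=\epsilon$. A successful learner must therefore use more than $1/(16h)\gtrsim\ell q^2/(p^2\epsilon^2)$ instances.
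\end{proof}

\subsection{Implementation of DISE}
Apart from the expectations that define $\cH$ and $\cK$, DISE uses only standard matrix operations. These expectations can be simulated without further instances. The proof of Theorem~\ref{thm:upper} uses the estimator only through \eqref{eq:phase}, so it tolerates an additional error of mean squared Frobenius norm $O(V/m)$.

Since $\fn{\tilde C}\le4$, an average over $N$ simulated copies of $D$ approximates $\cK(\tilde C)$ with mean squared error $O(1/N)$. Let $Y$ be the resulting argument of $\cH^{-1}$ in \eqref{eq:est}. It satisfies $\fn Y=O(1)$. Starting from $X=0$, iterate
\[
X\leftarrow Y+X-\hat{\cH}(X),
\]
where $\hat{\cH}(X)$ averages $HXH$ over $N\ge16$ fresh copies of $D$. Let $e_t$ be the root mean squared Frobenius distance from $\cH^{-1}(Y)$ after $t$ steps. Since $\id-\cH$ has norm at most $1/2$,
\[
e_{t+1}\le\frac{e_t}2+\frac{e_t+O(1)}{\sqrt N}\le\frac34e_t+O(N^{-1/2}).
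\]
Thus $N=O(m/V)$ and $O(\log N)$ iterations suffice. The number of arithmetic operations is polynomial in $d$ and $1/\epsilon$.

\section{The Zero-Filled Setting}
We now prove \eqref{eq:mz}. The learner can no longer distinguish a missing attribute from an attribute that equals zero.

\subsection{Elimination without Imputation}
POPCA covers the case $p\le1/2$. For $p\ge1/2$, run DISE with $\hat A=U^\top\tilde CU$ in place of \eqref{eq:est}. The error is $Z=F_1+F_2$, where
\[
F_1=\frac1n\sum_tU^\top x_tx_t^\top U-A,\qquad F_2=\frac1n\sum_tU^\top(\tilde X_t-x_tx_t^\top)U.
\]
By \eqref{eq:popca}, $\E\fn{F_2}^2\le8q/n$. Lemma~\ref{lem:matrix}(b) applies to $F_1$, and $\E\fn{F_1Q}^2\le\ip{Q,A}/n$. Hence \eqref{eq:z1} and \eqref{eq:z2} hold with $\kappa=q$. The proof of Theorem~\ref{thm:upper} now applies unchanged with $V=q+\ell\Lambda/d$, and gives the upper bound in \eqref{eq:mz}.

\subsection{The Cost of Zero Filling}
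Since $m_z\ge m_p$, Theorems~\ref{thm:lower} and~\ref{thm:log} also bound $m_z$ from below. They give the second term of \eqref{eq:mz} in all cases, and the first term when $p\le1/2$ or $d<3\ell$. The following result completes the proof of Theorem~\ref{thm:main}.

\begin{theorem}
If $d\ge3\ell$ and $\epsilon\le\ell/(200d)$, then $m_z(d,k,r,\epsilon)\gtrsim\ell q/\epsilon^2$.
\end{theorem}
\begin{proof}
Assume $q>0$. Put $\lambda=1/(12d)$ and $\gamma=100\epsilon d/\ell\le1/2$. Choose distinct coordinate vectors $a_b,a_b',a_b''$ for $b\in[\ell]$, and a uniform $\sigma\in\{-1,1\}^\ell$. Assign probability $1/(2\ell)$ to $(a_b+a_b')/\sqrt2$ and probability $2\lambda(1+\gamma\sigma_b)$ to $a_b/\sqrt2$. Assign probability $\lambda$ to every coordinate vector other than $a_1,\dots,a_\ell$. The origin receives the remaining probability, which is at least $1/4$. Then
\[
C_\sigma=\lambda I+\frac1{4\ell}\sum_b(a_b+a_b')(a_b+a_b')^\top+\lambda\gamma\sum_b\sigma_ba_ba_b^\top.
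\]
Use the direction $(a_b-a_b')/\sqrt2$ when $\sigma_b=-1$, and $a_b''$ otherwise. This shows that $\E\opt(C_\sigma)\le\ell\lambda-\ell\lambda\gamma/4$.

Flipping $\sigma_b$ moves probability $4p\lambda\gamma$ between the observations $\hat x=a_b/\sqrt2$ and $\hat x=0$. The first has probability at least $pq/(2\ell)$, because it also arises from $(a_b+a_b')/\sqrt2$. The second has probability at least $1/4$. Lemma~\ref{lem:assouad} thus applies with
\[
h=(4p\lambda\gamma)^2\Big(\frac{2\ell}{pq}+4\Big)\lesssim\frac{\epsilon^2}{\ell q}.
\]
If $m\le1/(64h)$, then every learner satisfies
\[
\E\ip{\hat Q,C_\sigma}\ge\ell\lambda-\lambda\gamma\sum_b\E|\bar\sigma_b|\ge\ell\lambda-\ell\lambda\gamma/8.
\]
Its average excess loss is at least $\ell\lambda\gamma/8>\epsilon$.
\end{proof}

\section{Discussion}
Theorem~\ref{thm:main} determines how far the guarantee of POPCA can be improved. For $r\le d/2$, one can replace $k$ by $\min\{k,d-k\}$, and no learner improves on this by more than a constant. In particular, the factor $\ell\Lambda/d$ that makes large subspaces easier under full information is lost entirely. As $r$ approaches $d$, the cost of missing attributes falls quadratically in the missing fraction if their locations are known, and only linearly otherwise.

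Two questions remain. Our analysis uses a common, known probability $p$, and it would be useful to find the rate for unequal or unknown probabilities. We have also not treated the active model. The construction of Theorem~\ref{thm:lower} relies on the learner missing attributes that it would have chosen to observe, so it does not determine the active sample complexity for $k>d/2$.

\appendix
\section{Proof of Lemma~\ref{lem:matrix}}\label{app:matrix}
(a) For the spectral norm $\|\cdot\|_{\mathrm{sp}}$, the claim follows from $\pm GYG\preceq\|Y\|_{\mathrm{sp}}G^2$. The map $Y\mapsto\E[GYG]$ is self-adjoint, so duality gives the claim for the trace norm $\|\cdot\|_{\mathrm{tr}}$. The sum of the $j$ largest singular values of $Y$ is the minimum of $\|Y_1\|_{\mathrm{tr}}+j\|Y_2\|_{\mathrm{sp}}$ over decompositions $Y=Y_1+Y_2$ into symmetric matrices. The claim therefore holds for each of these sums. By the Fan dominance theorem, an inequality that holds for all these sums holds for every unitarily invariant norm \citep[Chapter~IV]{bhatia}.

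(b) Put $a=\kone\Sigma$, which we may assume is positive, and $F=n^{-1}\sum_tz_tz_t^\top-\Sigma$. Let $R$ project onto the orthogonal complement of the $\ell$ leading eigenvectors of $\Sigma$, with $R=0$ if the dimension is at most $\ell$. Then
\[
\E\fn{F-RFR}^2\le2\,\E\fn{(I-R)F}^2\le\frac2n\E\|(I-R)z_1\|^2=\frac{2a}n.
\]
It remains to bound $X=RFR=n^{-1}\sum_tX_t$, where $X_t=R(z_tz_t^\top-\Sigma)R$. We have $\E X_t=0$, $\|X_t\|_{\mathrm{sp}}\le1$ and $\E X_t^2\preceq R\Sigma R\preceq(a/\ell)I$. Hence $\E e^{\beta X_t}\preceq(1+\beta^2a/\ell)I$ for $|\beta|\le1$.

Independent random symmetric matrices $Y_t$ satisfy $\E\tr\exp(\sum_tY_t)\le\tr\exp(\sum_t\log\E e^{Y_t})$ \citep[Lemma~3.4]{tropp}. Taking $s=\min\{n,\sqrt{\Lambda\ell n/a}\}$, we get $\E\tr e^{\pm sX}\le de^\Lambda$. Every $t\ge0$ satisfies $t^2\le8\Lambda^2+2e^{t-2\Lambda}$. Applying this to the $\ell$ largest singular values of $sX$ gives
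\[
s^2\,\E\ktwo X^2\le8\ell\Lambda^2+4de^{-\Lambda}\le10\ell\Lambda^2.
\]
Thus $\E\ktwo X^2\le10(\Lambda a/n+\ell\Lambda^2/n^2)$, as required.\qed

\section{Proof of Theorem~\ref{thm:log}}\label{app:log}
Let $N=2\lfloor d/(2\ell)\rfloor$. Then $N\ge2$ and $d/\ell\le2N$, so $\Lambda\le4\log N$. Put $\gamma=9\epsilon d/\ell<1$.

Take $\ell$ disjoint blocks of $N$ coordinates, and split each block into pairs. For each pair $\{i,j\}$, replace the basis vectors $e_i,e_j$ by the \emph{partners} $(e_i\pm e_j)/\sqrt2$. This gives an orthonormal basis of $\reals^d$. Denote its vectors in block $b$ by $u_{b,1},\dots,u_{b,N}$.

Under the distribution $P_0$, an instance is a uniformly chosen basis vector with a uniform sign. For $\sigma\in[N]^\ell$, define $P_\sigma$ by lowering the probability of each $u_{b,\sigma_b}$ to $(1-\gamma)/d$ and raising that of its partner to $(1+\gamma)/d$. The optimal loss is $(1-\gamma)\ell/d$. The excess loss of $\hat Q$ is at least $\gamma(\ell-Y)/d$, where
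\[
Y=\sum_bu_{b,\sigma_b}^\top\hat Q\,u_{b,\sigma_b}.
\]

Each pair has total probability $2/d$ under both $P_\sigma$ and $P_0$. Given the pair and the missing set, the two laws of the observation agree unless the pair is perturbed and both of its attributes are observed. In that case their Kullback--Leibler divergence is at most $\gamma^2$. The divergence of $m$ observations under $P_\sigma$ from $m$ observations under $P_0$ is thus at most $2m\ell p^2\gamma^2/d$.

Let $\sigma$ be uniform. Write $\E_0$ for expectation when the sample comes from $P_0$, so that $\hat Q$ is independent of $\sigma$. Put $t_b=\sum_iu_{b,i}^\top\hat Qu_{b,i}$, and note that $\sum_bt_b\le\ell$. We have $N^t\le1+(N-1)t$ on $[0,1]$. Together with the AM--GM inequality, this gives
\[
\E_0[N^Y\mid\hat Q]\le\prod_b\Big(1+\frac{N-1}Nt_b\Big)\le\Big(2-\frac1N\Big)^\ell\le N^{3\ell/4}.
\]
The variational inequality $\E_\mu\phi\le\mathrm{KL}(\mu\|\mu_0)+\log\E_{\mu_0}e^\phi$, applied with $\phi=Y\log N$, now yields
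\[
\E Y\le\frac{3\ell}4+\frac{2m\ell p^2\gamma^2}{d\log N}.
\]
If $m\le d\log N/(16p^2\gamma^2)$, then $\E Y\le7\ell/8$, and the average excess loss is at least $\gamma\ell/(8d)>\epsilon$. Substituting the value of $\gamma$ proves the theorem.\qed

\medskip
The proof needs only $\gamma<1$. It also recovers the lower bound $\Omega(k/(p^2\epsilon^2))$ of \citet{gonen} for $k\le d/2$, with the missing set known to the learner. Apply the construction in dimension $2k$, with the same $p$, and pad the instances with zeros. The compression of a rank-$k$ projection to these $2k$ coordinates lies between $0$ and $I$ and has trace at most $k$. It is therefore dominated by a convex combination of rank-$k$ projections of $\reals^{2k}$, so the extra coordinates cannot help.

\end{document}
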